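\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\mean}[1]{\big\langle #1 \big\rangle_S}
\newcommand{\ft}{f_{\theta_t}}
\newcommand{\la}{\ell_\alpha}

\title{A Simpler Convergence Proof for\\ Guided Learning of Nonconvex Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the convergence theorem of Johnson and Zhang
(2020) for guided learning, in which a network is repeatedly fitted to a mirror
descent step taken on its outputs. The proof applies one fact twice: a convex
function is smallest where its gradient vanishes. It recovers the theorem in full,
without rewriting the training objective or differentiating through the network.
\end{abstract}

\section{Introduction}

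This paper revisits the analysis of GULF, the guided learning method of
\citet{JZ20}. The task is to fit a model $f(\theta;x)\in\mathbb{R}^K$, such as a
neural network, to a finite training set $S$ under a loss $L_y$ and a regularizer
$R(\theta)$. Each stage of the method builds a \emph{guide} from the current outputs
by mirror descent, and then reduces an objective $Q_t$ that measures the distance
to the guide. Iterated self-distillation is a special case. The main theorem of
Johnson and Zhang says that a stage which does as well on $Q_t$ as one gradient step
also lowers a fixed regularized loss $\la$, by an explicit amount.

We prove this theorem by \emph{reading each update equation backwards}. An update
equation is written to define a new point, but it is also an optimality condition
for the old one. This shows that the current parameter is a global minimizer of
two functions:
\begin{itemize}
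\item $Q_t-\alpha\la$, by the equation that defines the guide;
\item a quadratic minus $Q_t$, by the equation that defines the gradient step.
\end{itemize}
Adding the two resulting inequalities gives the theorem.

The original proof, like the later analyses of related methods by \citet{V22} and
\citet{L23}, works with a linearized loss plus a proximity term. Our argument does
not pass through that form. Its ideas have earlier sources: the backward reading of
a single mirror step is present in \citet{LA23}, and locating the minimum of the gap
between a surrogate and its objective is classical for EM and
majorization--minimization \citep{La95,LHY00}. Our contribution is to reduce the
whole theorem to them. Section~\ref{sec:discussion} compares the proofs.

\paragraph{Notation}
Norms are Euclidean, $\mean{\cdot}$ is the average over $(x,y)\in S$, and $f_\theta$
stands for $f(\theta;x)$. For a differentiable function $g$, let
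\[
  D_g(u,v)=g(u)-g(v)-\nabla g(v)^\top(u-v).
\]
This expression is linear in $g$ and is zero for affine $g$. We use the textbook
criteria for convexity \citep[see, e.g.,][Section 2.1.1]{N04}: $g$ is convex if and
only if $D_g\ge0$, and if and only if $\nabla g$ is \emph{monotone}, that is,
$(\nabla g(u)-\nabla g(v))^\top(u-v)\ge0$ for all $u,v$. By the first criterion, a
convex $g$ with $\nabla g(v)=0$ has a global minimum at $v$.

\section{Guided Learning and Its Convergence}

This section recalls one stage of the method, states the theorem, and explains
why it holds.

\subsection{Framework}
\label{sec:framework}

The setting is Algorithm~1 of \citet{JZ20} with one mirror step per stage ($m=1$),
which is the setting of their theorem. Fix a step size $\alpha>0$ and a convex
function $h$, which may depend on the data point $(x,y)$. As in their paper, the
gradients written below and the minimizer defining the guide are assumed to exist.

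\paragraph{Step 1: Building the guide}
Given $\theta_t$, the guide at the data point $(x,y)$ is
\[
  f^*\in\arg\min_q\left[D_h(q,\ft)+\alpha\nabla L_y(\ft)^\top q\right].
\]
Setting the gradient in $q$ to zero gives
\begin{equation}
  \nabla h(\ft)-\nabla h(f^*)-\alpha\nabla L_y(\ft)=0. \label{eq:guide}
\end{equation}

\paragraph{Step 2: Fitting the guide}
The next parameter $\theta_{t+1}$ is obtained by reducing
\[
  Q_t(\theta)=\mean{D_h(f_\theta,f^*)}+R(\theta).
\]
Any optimizer may be used. Its result is compared with one gradient step of size
$\eta>0$,
\begin{equation}
  \tilde\theta=\theta_t-\eta\nabla Q_t(\theta_t). \label{eq:step}
\end{equation}

\subsection{Convergence Analysis}

Progress is measured by the \emph{$\alpha$-regularized loss}
\[
  \la(\theta)=\mean{L_y(f_\theta)}+\frac1\alpha R(\theta).
\]

\begin{theorem}[Johnson and Zhang, 2020, Theorem 2.1]
\label{thm:main}
In the setting of Section~\ref{sec:framework}, suppose that
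\begin{enumerate}
\item[(i)] $0<\alpha\le\beta$ and $D_h(u,v)\ge\beta D_{L_y}(u,v)$ for all $u,v$, at every data point;
\item[(ii)] $\|\nabla Q_t(\theta)-\nabla Q_t(\theta')\|\le\|\theta-\theta'\|/\eta$ for all $\theta,\theta'$;
\item[(iii)] $Q_t(\theta_{t+1})\le Q_t(\tilde\theta)$.
\end{enumerate}
Then
\[
  \la(\theta_{t+1})\le\la(\theta_t)-\frac{\alpha\eta}{2}\|\nabla\la(\theta_t)\|^2 .
\]
\end{theorem}

The complete proof is in Appendix~\ref{app:proofs}. Its main observation is that,
with $f^*$ held fixed, the left side of \eqref{eq:guide} is the gradient at
$u=\ft$ of
\[
  u\mapsto D_h(u,f^*)-\alpha L_y(u),
\]
which is convex by (i). The current output therefore minimizes this function over
all of $\mathbb{R}^K$, and in particular over the outputs that the network can
produce. This is why the nonconvexity of the network plays no role.
Equation~\eqref{eq:step} is treated in the same way, with (ii) in place of (i).

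Suppose that the assumptions hold at every stage, with the same $\alpha$ and $\eta$,
and that $\la\ge0$. Summing over $t$ then gives
\[
  \sum_{t=0}^{\infty}\|\nabla\la(\theta_t)\|^2\le\frac{2\la(\theta_0)}{\alpha\eta}.
\]
Hence the mean squared gradient over $T$ stages is $O(1/T)$ and
$\nabla\la(\theta_t)\to0$, which are the conclusions drawn by \citet{JZ20}.

\section{Discussion}
\label{sec:discussion}

\paragraph{Relation to the original proof}
The proof of \citet{JZ20} has the four parts listed in Table~\ref{tab:compare}.
Here the first is unnecessary, and the second and third both follow from the single
statement that $\theta_t$ minimizes $Q_t-\alpha\la$. The fourth, for which they
quote the quadratic upper bound on smooth functions, is a second use of the same
convexity argument. The only algebra left is to add two inequalities and substitute.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}cp{0.53\linewidth}p{0.36\linewidth}@{}}
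\toprule
 & \citet{JZ20} & This paper\\
\midrule
1 & Introduce a linearized objective $\tilde Q_t$ and check that $Q_t-\tilde Q_t$ is constant.
  & Not needed.\\
2 & Bound the increment of $\tilde Q_t$ from below by splitting and expanding a Bregman divergence.
  & $\theta_t$ minimizes $Q_t-\alpha\la$.\\
3 & Differentiate $\tilde Q_t$ through the network to obtain $\nabla Q_t(\theta_t)=\alpha\nabla\la(\theta_t)$.
  & The gradient is zero at that minimum.\\
4 & Quote the quadratic upper bound and evaluate it at $\tilde\theta$.
  & The argument of row 2, repeated.\\
\bottomrule
\end{tabular}
\caption{The parts of the original proof and their replacements.}
\label{tab:compare}
\end{table}

\paragraph{Relation to other analyses}
The closest later proof that we know is Lemma~C.1 of \citet{L23}. It treats
$h=\frac12\|\cdot\|^2$ with gradient descent as the inner optimizer. It takes the
linearized objective as its definition and uses the counterparts of parts 2--4 as
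three separate facts. For policy optimization with a general mirror map,
\citet[Proposition 1 and Theorem 1]{V22} show that the linearized surrogate is a
global bound exactly when the analogue of $h-\alpha L_y$ is convex, and they deduce
monotone improvement. Either argument still needs part 1 to apply to $Q_t$.

Convexity of $h-\alpha L_y$ is the relative smoothness condition of \citet{BBT17}
and \citet{LFN18}, and its Euclidean case is a standard route to the quadratic upper
bound. \citet[Section 4.1]{LA23} identify this condition with $c$-concavity for a
Bregman cost $c$. Their equation (1.8) is the general-cost form of \eqref{eq:guide}
and \eqref{eq:step}. We apply this view once to the outputs and once to the
parameters, and join the two uses through assumption (iii).

\paragraph{What the proof requires}
Assumptions (i) and (ii) serve only to make $h-\alpha L_y$ and
$\frac{1}{2\eta}\|\cdot\|^2-Q_t$ convex, so the theorem holds under these two weaker
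conditions. In particular, the loss need not be convex, as \citet{L23} noted in the
Euclidean case. The original proof uses its convexity when it discards the term
$(\beta-\alpha)D_{L_y}$.

\paragraph{Distillation}
Only two properties of the fitting term $u\mapsto D_h(u,f^*)$ are used: it is $h$
plus an affine function, and its gradient at $\ft$ is $\alpha\nabla L_y(\ft)$.
GULF2, the generalized self-distillation method of \citet{JZ20}, uses the term
$D_{L_y}(u,\ft)+\alpha\nabla L_y(\ft)^\top u$, which has both properties with
$h=L_y$. For a convex loss and $0<\alpha\le1$, the proof thus applies to GULF2
directly, with no need to construct a guide.

\section{Conclusion}

This paper derives the convergence theorem for guided learning from the two
equations that define the guide and the gradient step. Each says that a convex
function is stationary, and hence minimal, at the current point. The sum of the two
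resulting inequalities gives the bound of Johnson and Zhang with its original
constant.

\begin{thebibliography}{9}

\bibitem[Bauschke et~al.(2017)]{BBT17}
Bauschke, H.~H., Bolte, J., and Teboulle, M.
A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications.
\emph{Mathematics of Operations Research}, 42(2):330--348, 2017.

\bibitem[Johnson and Zhang(2020)]{JZ20}
Johnson, R. and Zhang, T.
Guided learning of nonconvex models through successive functional gradient optimization.
In \emph{ICML}, 2020. arXiv:2006.16840.

\bibitem[Lange(1995)]{La95}
Lange, K.
A gradient algorithm locally equivalent to the EM algorithm.
\emph{Journal of the Royal Statistical Society B}, 57(2):425--437, 1995.

\bibitem[Lange et~al.(2000)]{LHY00}
Lange, K., Hunter, D.~R., and Yang, I.
Optimization transfer using surrogate objective functions.
\emph{Journal of Computational and Graphical Statistics}, 9(1):1--20, 2000.

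\bibitem[Lavington et~al.(2023)]{L23}
Lavington, J.~W., Vaswani, S., Babanezhad, R., Schmidt, M., and Le~Roux, N.
Target-based surrogates for stochastic optimization.
In \emph{ICML}, 2023. arXiv:2302.02607.

\bibitem[L\'eger and Aubin-Frankowski(2023)]{LA23}
L\'eger, F. and Aubin-Frankowski, P.-C.
Gradient descent with a general cost.
arXiv:2305.04917, 2023.

\bibitem[Lu et~al.(2018)]{LFN18}
Lu, H., Freund, R.~M., and Nesterov, Y.
Relatively smooth convex optimization by first-order methods, and applications.
\emph{SIAM Journal on Optimization}, 28(1):333--354, 2018.

\bibitem[Nesterov(2004)]{N04}
Nesterov, Y.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem[Vaswani et~al.(2022)]{V22}
Vaswani, S., Bachem, O., Totaro, S., M\"uller, R., Garg, S., Geist, M., Machado, M.~C., Castro, P.~S., and Le~Roux, N.
A general class of surrogate functions for stable and efficient reinforcement learning.
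In \emph{AISTATS}, 2022. arXiv:2108.05828.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Theorem \ref{thm:main}}
{\em In the setting of Section~\ref{sec:framework}, suppose that
(i) $0<\alpha\le\beta$ and $D_h\ge\beta D_{L_y}$ at every data point,
(ii) $\nabla Q_t$ is $(1/\eta)$-Lipschitz, and
(iii) $Q_t(\theta_{t+1})\le Q_t(\tilde\theta)$. Then
\[
  \la(\theta_{t+1})\le\la(\theta_t)-\frac{\alpha\eta}{2}\|\nabla\la(\theta_t)\|^2 .
\]}

\begin{proof}
We show that $\theta_t$ is a global minimizer of both
\[
  A(\theta)=Q_t(\theta)-\alpha\la(\theta)
  \qquad\text{and}\qquad
  B(\theta)=\frac{1}{2\eta}\|\theta-\tilde\theta\|^2-Q_t(\theta).
\]

The regularizer cancels in $A$, so $A(\theta)=\mean{g(f_\theta)}$ with
$g(u)=D_h(u,f^*)-\alpha L_y(u)$. Each $g$ is $h-\alpha L_y$ plus an affine function,
so it is convex, because (i) and $D_h\ge0$ give
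$\alpha D_{L_y}\le(\alpha/\beta)D_h\le D_h$. By \eqref{eq:guide},
$\nabla g(\ft)=0$. Hence $\ft$ minimizes $g$, and $\theta_t$ minimizes $A$.

Likewise $B$ is convex, because its gradient
$(\theta-\tilde\theta)/\eta-\nabla Q_t(\theta)$ is monotone by (ii) and the
Cauchy--Schwarz inequality. By \eqref{eq:step}, $\nabla B(\theta_t)=0$. Hence
$\theta_t$ minimizes $B$.

Therefore $A(\theta_t)+B(\theta_t)\le A(\theta_{t+1})+B(\tilde\theta)$, that is,
\[
  \alpha\la(\theta_{t+1})\le\alpha\la(\theta_t)
  -\frac{1}{2\eta}\|\theta_t-\tilde\theta\|^2
  +\big[Q_t(\theta_{t+1})-Q_t(\tilde\theta)\big].
\]
The bracket is at most zero by (iii). Since $\nabla A$ vanishes at the minimizer
$\theta_t$, we have
$\theta_t-\tilde\theta=\eta\nabla Q_t(\theta_t)=\alpha\eta\nabla\la(\theta_t)$.
Substituting this and dividing by $\alpha$ gives the claim.
\end{proof}

\end{document}
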